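\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tr}{\operatorname{tr}}

\title{Escape from saddles in spherical spin glasses: loss of self-averaging and a dynamical transition at the threshold energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent started near a saddle with an extensive number of unstable directions, in any spherical spin glass with finitely many interaction orders and no field. The saddle is drawn from the Kac--Rice (annealed) ensemble at given energy and Lagrange multiplier. It is perturbed by independent Gaussian variables of size $\varepsilon_N\to0$ per spin. We prove three results. First, however fast $\varepsilon_N$ vanishes, the energy and the correlation function converge, up to any bounded time after the escape, to a single deterministic solution shifted by a random time. Second, this time self-averages if and only if $\ln(1/\varepsilon_N)=o(N^{2/3})$, and we give its law at the crossover. Third, when the instability rate $\kappa$ of the saddle tends to zero after $N\to\infty$, the escape obeys a Landau equation. In every model with at least two interaction orders its nonlinear term changes sign exactly at the threshold energy. Below the threshold the system stays near the saddle forever and releases an energy density of order $\kappa^2$. Above it the released energy density stays bounded away from zero.
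\end{abstract}

\tableofcontents

\section{Introduction}

The relaxation of mean-field glasses is often pictured as a passage from saddle to saddle, with fewer and fewer unstable directions. The main analytic tool, dynamical mean-field theory~\cite{CK93,BDG06}, sends the number of spins $N$ to infinity at fixed time. It can be started at a macroscopic distance from a stationary point~\cite{DS20}. When that distance vanishes with $N$, the escape takes a diverging time and the fixed-time limit sees no motion.

Barbier, de Freitas Pimenta, Cugliandolo and Stariolo~\cite{BPCS} examined this problem in the spherical Sherrington--Kirkpatrick ($p=2$) model, whose gradient flow can be integrated. They gave the same Gaussian amplitude, of order $N^{-\nu}$, to all the modes of a saddle. The system then leaves in a time of order $\ln N$ and ceases to self-average. They set aside the case of independent amplitudes. They also revisited the time scale $N^{2/3}$ found in~\cite{FPS15} for random initial states. For models with exponentially many stationary points there is no such explicit solution. The closest work is the non-rigorous mean-field analysis of the descent from index-one saddles by Ros, Biroli and Cammarota~\cite{RBC21}.

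A second question is where the escape leads. In pure $p$-spin models the threshold energy $e_{\rm th}$, at which the most numerous stationary points turn from saddles into minima, is also the predicted end point of the relaxation~\cite{CK93}. In mixed models marginal states occupy a range of energies, and there is strong evidence that the relaxation need not end at $e_{\rm th}$~\cite{FFR20,FZ23,LCLR26}. The dynamical role of the threshold has therefore been unclear. Kent-Dobias~\cite{KD24} found with replicas that the arrangement of stationary points around a marginal minimum changes at $e_{\rm th}$. Our third result is a rigorous dynamical counterpart of that static finding, and the combination of derivatives in eq.~\eqref{eq:Lambda} also appears in his expansions.

We treat zero-temperature dynamics for all finite mixtures without field, with saddles of extensive index drawn from the Kac--Rice ensemble. We prove the following.
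\begin{itemize}
\item[-] There is one macroscopic escape trajectory. The size of the perturbation and all the randomness only shift it in time (Theorem~\ref{th:shape}).
\item[-] With independent amplitudes the shift self-averages at times of order $\ln N$, and continues to do so exactly up to the scale $N^{2/3}$. The earlier loss of self-averaging in~\cite{BPCS} is due to the random norm of the perturbation used there (Theorem~\ref{th:clock}).
\item[-] In models that are not pure, $e_{\rm th}$ separates two behaviours of weakly unstable saddles. Below it they trap the system for all times. Above it they set off a macroscopic avalanche, however weak the instability (Theorem~\ref{th:threshold}).
\end{itemize}

In fixed dimension, escape with a random delay is classical (see~\cite{Ba08} for small noise), and a weak instability is treated by reduction to a centre manifold. Here the Hessian has no spectral gap and the number of unstable modes is proportional to $N$. We replace the reduction by differential inequalities that hold at all lower-energy points near the saddle. The general idea of such uniform inequalities comes from~\cite{BGJ20}.

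Section~\ref{sec:model} defines the model. Sections~\ref{sec:shape}, \ref{sec:clock} and \ref{sec:threshold} state and prove the three theorems, and Sec.~\ref{sec:disc} discusses their scope. The random matrix estimates are proved in the appendix.

\section{The model}\label{sec:model}

We write $x=\vec S/\sqrt N$, a unit vector, and $H=-Nh(x)$, where
\[
h(x)=\frac1{\sqrt N}\sum_{p=2}^{P}\gamma_p\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}
\]
and the couplings are independent standard Gaussian variables. Then $\E h(x)h(x')=\xi(x\cdot x')/N$ with $\xi(q)=\sum_p\gamma_p^2q^p$. We put $\xi_j=\xi^{(j)}(1)$ and choose units in which $\xi_2=1$. The model is \emph{pure} if only one $\gamma_p$ is nonzero. The Sherrington--Kirkpatrick case is $\xi(q)=q^2/2$. Gradient descent reads
\begin{equation}\label{eq:flow}
\dot x=\nabla h(x)-\big(x\cdot\nabla h(x)\big)\,x .
\end{equation}
In these units the threshold energy density~\cite{FFR20} is
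\begin{equation}\label{eq:eth}
e_{\rm th}=-\frac{\xi_1^2+\xi_0(1-\xi_1)}{\xi_1}.
\end{equation}

The letters $M$ and $c$ denote positive constants independent of $N$. Limits as $N\to\infty$, and terms $o(1)$, are in probability unless stated otherwise. ``With high probability'' means with probability tending to one.

\subsection{The random ingredients}

\subsubsection{The saddle}

Let $x_*$ be a stationary point with energy density $e_*$ and Lagrange multiplier $z$:
\begin{equation}\label{eq:cond}
h(x_*)=-e_*,\qquad \nabla h(x_*)=zx_*,\qquad |z|<2,\qquad \kappa:=2-z>0 .
\end{equation}
The parameters $e_*$ and $z$ do not depend on $N$. In a pure model $e_*=-z/p$; otherwise they can be chosen freely.

Write $x=ux_*+y$ with $y\perp x_*$. The parts of $h$ of different degrees $j$ in $y$ are independent, with covariances $\xi^{(j)}(uu')(y\cdot y')^j/(j!N)$. The conditions~\eqref{eq:cond} involve only $j=0,1$. Gaussian regression therefore gives, conditionally on them,
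\begin{equation}\label{eq:decomp}
h(ux_*+y)=m_N(u)+\tfrac12\xi''(u)\,y\cdot Wy+\sum_a\phi_a(u)\,T_a(y).
\end{equation}
The sum is finite, and $m_N$, $W$ and the $T_a$ are independent. They are as follows.
\begin{itemize}
\item[-] $W$ is a GOE matrix of size $N-1$ with $\E W_{ij}^2=(1+\delta_{ij})/N$.
\item[-] $T_a$ is a homogeneous form of degree $j_a\ge1$, given by a tensor with independent centred Gaussian entries of variance $1/N$.
\item[-] The $\phi_a$ are deterministic polynomials, with $\phi_a(1)=0$ if $j_a\le2$. The sum of $\phi_a(u)\phi_a(u')$ over $j_a=j$ equals $\xi'(uu')-\xi'(u)\xi'(u')/\xi_1$ for $j=1$, and $\xi^{(j)}(uu')/j!$ for $j\ge3$.
\item[-] The polynomial $m_N$ satisfies $m_N(1)=-e_*$ and $m_N'(1)=z$. It converges to its mean
\begin{equation}\label{eq:mean}
m(u)=\alpha\xi(u)+\beta u\xi'(u),\qquad \alpha\xi_0+\beta\xi_1=-e_*,\qquad \alpha\xi_1+\beta(1+\xi_1)=z .
\end{equation}
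\end{itemize}
The spherical Hessian of $-h$ at $x_*$ is $z-W$. By the Kac--Rice formula~\cite{Fy04,AB13}, pooling the stationary points of all samples amounts to weighting the conditional law by $|\det(z-W)|$. \emph{All our results refer to this weighted law.} The weight changes only the distribution of $W$. With high probability the tensors $T_a$ have norms at most $M$ as multilinear forms, by the usual net argument.

\subsubsection{The Hessian}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $W$ and $V_\mu$ its eigenvectors. Put $\kappa_N=\lambda_1-z$ and $\rho(\lambda)=\sqrt{4-\lambda^2}/(2\pi)$. Let $a_1>a_2>\cdots$ be the points of the Airy$_1$ process. The appendix proves that the weight preserves the following properties of the GOE.

\begin{lemma}\label{lem:rmt}
Under the weighted law:
\begin{enumerate}
\item[(a)] The spectral distribution of $W$ tends to $\rho$, and both $\lambda_1$ and $\|W\|$ tend to $2$.
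\item[(b)] If $t\to\infty$ and $t=o(N^{2/3})$, then $N^{-1}\sqrt{32\pi t^3}\sum_\mu \ee^{2t(\lambda_\mu-2)}\to1$.
\item[(c)] The points $N^{2/3}(\lambda_i-2)$ converge to $(a_i)$ in finite-dimensional distributions. For each $\theta>0$ the sum $\sum_\mu \exp[\theta N^{2/3}(\lambda_\mu-2)]$ is tight.
\end{enumerate}
\end{lemma}

Thus a positive fraction of the directions is unstable, and the largest growth rate $\kappa_N$ tends to $\kappa$.

\subsubsection{The perturbation}

Given any positive sequence $\varepsilon=\varepsilon_N\to0$, we start from
\[
y(0)=\frac{\varepsilon}{\sqrt N}\sum_\mu g_\mu V_\mu,\qquad u(0)=\sqrt{1-|y(0)|^2},
\]
which is well defined with high probability. The $g_\mu$ are standard Gaussian variables independent of $h$. We allow either \emph{independent amplitudes}, or \emph{equal amplitudes} $g_\mu=g$ as in~\cite{BPCS}. We observe
\[
e_N(t)=-h(x(t)),\qquad q_N(t)=x(t)\cdot x_*,\qquad C_N(t,t')=x(t)\cdot x(t').
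\]

\subsection{The flow near the saddle}

On the hemisphere $u>0$, the energy density released since leaving the saddle is
\[
f(y)=h\big(\sqrt{1-|y|^2}\,x_*+y\big)+e_* .
\]
Equation~\eqref{eq:flow} becomes
\begin{equation}\label{eq:chart}
\dot y=(1-yy^{T})\nabla f(y)=Ly+\sum_{k\ge2}\mathcal N_k(y,\dots,y),\qquad L=W-z .
\end{equation}
With high probability the multilinear maps satisfy $\|\mathcal N_k\|\le M^k$ for all $k$. The linearised solution has squared norm
\begin{equation}\label{eq:n}
n(t)^2=|\ee^{tL}y(0)|^2=\frac{\varepsilon^2}{N}\sum_\mu g_\mu^2\,\ee^{2(\lambda_\mu-z)t}.
\end{equation}
As observed in~\cite{BPCS}, such a sum is a partition function with time as inverse temperature. In particular $\ln n$ is convex. With high probability $n(0)<1$ and $n(\infty)=\infty$, and we define the \emph{escape time} $\tau_N$ as the unique positive solution of $n(\tau_N)=1$.

\section{The escape trajectory}\label{sec:shape}

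\begin{theorem}\label{th:shape}
There are deterministic real-analytic functions $e(t)$, $q(t)$, $C(t,t')$, defined for all real times and depending only on $(\xi,e_*,z)$, with the following property. For every sequence $\varepsilon_N\to0$, both kinds of amplitudes and every $T<\infty$,
\[
e_N(\tau_N+t)-e(t)\to0,\qquad q_N(\tau_N+t)-q(t)\to0,\qquad C_N(\tau_N+t,\tau_N+t')-C(t,t')\to0,
\]
uniformly for $t,t'\in[-\tau_N,T]$. The function $e$ is strictly decreasing, and as $t\to-\infty$,
\begin{equation}\label{eq:early}
1-q(t)^2=\ee^{2\kappa t}+O(\ee^{3\kappa t}),\qquad e_*-e(t)=\tfrac\kappa2\,\ee^{2\kappa t}+O(\ee^{3\kappa t}).
\end{equation}
\end{theorem}

The proof constructs the limit as the analytic continuation of a convergent series in $\ee^{\kappa t}$, whose coefficients are finite Wick sums. Constants in this section may depend on $\kappa$.

\subsection{The linear stage}

The derivative $(\ln n)'(t)$ is the average of $\lambda_\mu-z$ with the weights in~\eqref{eq:n}. It is nondecreasing and, with high probability, lies in $[-5,\kappa_N]$. At fixed $t$ it converges to the average of $\lambda-z$ with weight $\rho(\lambda)\ee^{2\lambda t}$. That average tends to $\kappa$ as $t\to\infty$. Hence
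\begin{equation}\label{eq:rate}
\sup_{t\ge s_N}|(\ln n)'(t)-\kappa|\to0\qquad\text{whenever } s_N\to\infty,
\end{equation}
and with high probability
\begin{equation}\label{eq:back}
n(s)\le M\,n(t)\,\ee^{-3\kappa(t-s)/4}\qquad\text{for all }0\le s\le t .
\end{equation}
Since $n(0)\to0$, we have $\tau_N\to\infty$. By~\eqref{eq:rate} the unit vector $v=\ee^{\tau_NL}y(0)$ satisfies $v\cdot(\lambda_1-W)v\to0$. Therefore
\begin{equation}\label{eq:v}
|(W-2)v|\to0 .
\end{equation}
This is the only property of $v$ that we need, besides its independence of the $T_a$. It holds whether $v$ is spread over many eigenvectors or concentrated on one.

As long as $|y|\le2n$ and $n$ is small, Duhamel's formula and~\eqref{eq:back} give
\begin{equation}\label{eq:duh}
|y(t)-\ee^{tL}y(0)|\le M\int_0^t\ee^{\kappa_N(t-s)}n(s)^2\,ds\le M\,n(t)^2,
\end{equation}
because $\kappa_N\le5\kappa/4$ with high probability. By continuity,~\eqref{eq:duh} holds on all of $[0,\tau_N-t_1]$ if $t_1$ is a large enough constant. The length of this interval plays no role.

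\subsection{The nonlinear stage}

Define the Lyapunov series
\[
Y(t)=\sum_{j\ge1}\ee^{j\kappa t}y_j,\qquad y_1=v,\qquad
y_j=(j\kappa-L)^{-1}\sum_{k\ge2}\ \sum_{j_1+\dots+j_k=j}\mathcal N_k(y_{j_1},\dots,y_{j_k})\quad(j\ge2).
\]
The resolvents have norm at most $2/\kappa$. Hence $|y_j|$ is bounded by the $j$th Taylor coefficient of the solution of $A(s)=s+(2/\kappa)\sum_{k\ge2}M^kA(s)^k$ with $A(0)=0$. This solution is analytic near $0$. After increasing $t_1$, the series converges geometrically for $t\le-t_1$, uniformly in $N$. Its sum solves~\eqref{eq:chart} up to the error $\ee^{\kappa t}(\kappa-L)v$, which is $o(1)$ by~\eqref{eq:v}.

Let $\Delta(t)=y(\tau_N+t)-Y(t)$ and fix $T'>t_1$. By~\eqref{eq:v}, $\ee^{-T'L}v=\ee^{-\kappa T'}v+o(1)$. With~\eqref{eq:duh} this gives $|\Delta(-T')|\le M\ee^{-2\kappa T'}+o(1)$. On $[-T',-t_1]$ we have
\[
\frac{d}{dt}|\Delta|\le\big(\kappa_N+M\ee^{3\kappa t/4}\big)|\Delta|+o(1),
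\]
so $|\Delta|\le M\ee^{-\kappa T'}+o(1)$ there. Before time $-T'$ both vectors have norm at most $M\ee^{-3\kappa T'/4}$. Since $T'$ is arbitrary,
\begin{equation}\label{eq:series}
\sup_{-\tau_N\le t\le-t_1}|y(\tau_N+t)-Y(t)|\to0 .
\end{equation}

\subsection{The large $N$ limit}

By~\eqref{eq:decomp}, each product $y_i\cdot y_j$ and each coefficient of $f(Y(t))$ is a polynomial, with convergent coefficients, in \emph{tree contractions}. In such a tree every vertex carries a tensor $T_a$, except for some leaves that carry $v$. Every edge carries a matrix $\varphi(W)$, where $\varphi$ is a fixed continuous function on $[-3,2+\kappa/2]$.

We claim that each tree contraction converges to a constant depending only on the labelled tree. Condition on $W$ and $v$, and apply Wick's theorem to one tree or to two copies of it. A pairing of $2k$ tensors joins the edges into closed and open strands, and contributes
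\[
N^{-k}\prod_{\text{closed strands}}\tr\varphi(W)\prod_{\text{open strands}}v\cdot\varphi(W)v ,
\]
where $\varphi$ now denotes the product of the functions along the strand.

Merge the two vertices of each pair. Each merger increases the cycle rank of the graph by at most one, and does not increase it if it joins two components. The closed strands are edge-disjoint cycles of the merged graph, so they are linearly independent modulo $2$. There are thus at most $k$ of them, and at most $k-1$ if some pair joins the two copies. The conditional variance is therefore $O(1/N)$. The conditional mean converges because
\[
N^{-1}\tr\varphi(W)\to\int\varphi\,\rho\,d\lambda,\qquad v\cdot\varphi(W)v\to\varphi(2).
\]
This proves the claim. (The loop count is the familiar one for random tensors; compare~\cite{Gu20}.)

Together with~\eqref{eq:series}, the claim gives the convergence in Theorem~\ref{th:shape} for $t,t'\le-t_1$, with limits that do not depend on the perturbation. The first term of the series gives~\eqref{eq:early}.

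To reach later times, note that the right-hand side of~\eqref{eq:flow} is a polynomial. With high probability it is bounded and Lipschitz, uniformly in $N$, on the ball of radius $2$ in $\mathbb C^N$. Hence $x(t)$ extends holomorphically, with norm at most $2$, to a half-strip $\operatorname{Re}t>0$, $|\operatorname{Im}t|<c$. The shifted observables are uniformly bounded holomorphic functions that converge at all real times below $-t_1$. Vitali's theorem, applied along almost surely convergent subsequences, extends the convergence to all compact sets of times. The bound $|y(\tau_N+t)|\le M\ee^{3\kappa t/4}$ for $t\le-t_1$ makes it uniform down to $-\tau_N$. Finally, $e$ is analytic, nonincreasing and not constant, so it is strictly decreasing. \qed

\section{The escape time and the loss of self-averaging}\label{sec:clock}

Consider two runs from the same saddle in the same sample, with independently drawn perturbations of the same size $\varepsilon_N$. We say that the escape \emph{self-averages} if their energies satisfy $\sup_{t\le\tau_N+T}|e_N(t)-e_N'(t)|\to0$ for every $T$. Define
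\begin{equation}\label{eq:tN}
\ell_N=\frac1\kappa\ln\frac1{\varepsilon_N},\qquad t_N=\ell_N+\frac1{4\kappa}\ln\big(32\pi\ell_N^3\big).
\end{equation}

\begin{theorem}\label{th:clock}
With independent amplitudes, the escape self-averages if and only if $\ln(1/\varepsilon_N)=o(N^{2/3})$. More precisely:
\begin{enumerate}
\item[(a)] If $\ell_N/N^{2/3}\to0$, then $\tau_N-t_N\to0$.
\item[(b)] If $\ell_N/N^{2/3}\to\theta\in(0,\infty)$, then in law
\[
\tau_N-t_N\to-\frac1{2\kappa}\ln\Big(\sqrt{32\pi\theta^3}\,\sum_{i\ge1}g_i^2\,\ee^{2\theta a_i}\Big),
\]
where the $g_i$ are independent of the Airy$_1$ process.
\item[(c)] If $\ell_N/N^{2/3}\to\infty$, then $\tau_N-\kappa_N^{-1}\ln(\sqrt N/\varepsilon_N)\to-\kappa^{-1}\ln|g_1|$ in law.
\end{enumerate}
With equal amplitudes and $\ell_N=o(N^{2/3})$, one has $\tau_N-t_N\to-\kappa^{-1}\ln|g|$ in law, and the escape does not self-average.
\end{theorem}

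\begin{proof}
If $s_N\to\infty$ and $\ln n(s_N)$ is tight, then~\eqref{eq:rate} gives
\begin{equation}\label{eq:shift}
\tau_N-s_N=-\kappa^{-1}\ln n(s_N)+o(1).
\end{equation}
By the definition of $t_N$,
\[
n(t_N)^2=\frac{\sqrt{32\pi\ell_N^3}}{N}\sum_\mu g_\mu^2\,\ee^{2t_N(\lambda_\mu-2)} .
\]
In case (a), apply Lemma~\ref{lem:rmt}(b) at times $t_N$ and $2t_N$. Given $W$, the right-hand side has mean $1+o(1)$ and variance $O(t_N^{3/2}/N)\to0$. With equal amplitudes it equals $g^2(1+o(1))$ instead.

In case (b), write $a_\mu^N=N^{2/3}(\lambda_\mu-2)$. For every $\theta'>0$,
\[
\sum_{\mu>k}\ee^{2\theta'a^N_\mu}\le\ee^{\theta'a_k^N}\sum_\mu\ee^{\theta'a_\mu^N}.
\]
By Lemma~\ref{lem:rmt}(c) these tails vanish in probability as $N\to\infty$ and then $k\to\infty$. We may therefore pass to the limit term by term.

In case (c), take $s_N=\kappa_N^{-1}\ln(\sqrt N/\varepsilon_N)$. Since $a_1>a_2$ almost surely, Lemma~\ref{lem:rmt}(c) gives $n(s_N)^2=\sum_\mu g_\mu^2\ee^{2s_N(\lambda_\mu-\lambda_1)}=g_1^2+o(1)$. In each case~\eqref{eq:shift} yields the stated limit.

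The same argument applies jointly to two runs. The difference $\tau_N-\tau_N'$ tends to zero in case (a). In the other cases it converges in law to a finite variable that is almost surely nonzero. By Theorem~\ref{th:shape} and the strict monotonicity of $e$, self-averaging holds in case (a) and fails in the others. If $\ell_N/N^{2/3}$ does not tend to zero, it has a subsequence in case (b) or (c).
\end{proof}

For $\varepsilon_N=N^{-\nu}$ the escape time is thus $\kappa^{-1}(\nu\ln N+\frac34\ln\ln N)$ plus an explicit constant. With equal amplitudes one adds the delay $-\kappa^{-1}\ln|g|$, which accounts for all the macroscopic fluctuations during the escape.

\section{Weakly unstable saddles and the threshold}\label{sec:threshold}

We now let $\kappa\to0$ after $N\to\infty$. If the model is not pure, we keep $e_*$ fixed and define
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{\xi_1(1+\xi_3)-1}{\xi_0(1+\xi_1)-\xi_1^2}\;(e_{\rm th}-e_*).
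\end{equation}
Since $\xi_2=1$, the numerator and the denominator are both positive by the Cauchy--Schwarz inequality. In a pure model $e_*=-z/p$ tends to $e_{\rm th}$, and we put $\Lambda=0$.

\begin{theorem}\label{th:threshold}
The following hold for every sequence $\varepsilon_N\to0$ and both kinds of amplitudes.
\begin{enumerate}
\item[(a)] \emph{Trapping.} Suppose that the model is not pure and $e_*<e_{\rm th}$. For every $\eta_0>0$ and every sufficiently small fixed $\kappa>0$ there is $T$ such that, with high probability, for all $t\ge\tau_N+T$,
\[
\Big|1-q_N(t)-\frac\kappa\Lambda\Big|\le\eta_0\kappa,\qquad
\Big|e_*-e_N(t)-\frac{\kappa^2}{2\Lambda}\Big|\le\eta_0\kappa^2 .
\]
\item[(b)] \emph{Avalanche.} Suppose that the model is not pure and $e_*>e_{\rm th}$. There is $c=c(\xi,e_*)>0$ with the following property. For every sufficiently small fixed $\kappa>0$ there is $T$ such that, with high probability, for all $t\ge\tau_N+T$,
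\[
1-q_N(t)\ge c,\qquad e_*-e_N(t)\ge c .
\]
\item[(c)] \emph{Landau equation.} In every model, for each real $s$ with $\Lambda+\ee^{-2s}>0$, the function $q$ of Theorem~\ref{th:shape} satisfies
\[
\lim_{\kappa\to0}\ \frac1\kappa\Big[1-q\Big(\frac{2s+\ln2\kappa}{2\kappa}\Big)\Big]=D(s):=\frac1{\Lambda+\ee^{-2s}} .
\]
The limit solves $D'=2D(1-\Lambda D)$.
\end{enumerate}
\end{theorem}

There is no upper limit on $t$ in (a) and (b), so they also describe the state in which the finite system ends. In this section $M$ and the constants in $O(\cdot)$ do not depend on $\kappa\le1$.

\subsection{The quartic coefficient}

Put $r=|y|$ and $K=\lambda_1-W\ge0$. Expanding~\eqref{eq:decomp} with $u=1-r^2/2-r^4/8-\cdots$ gives
\begin{equation}\label{eq:expand}
f(y)=\tfrac12\,y\cdot(\kappa_N-K)y+F_3(y)+F_4(y)+O(r^5),
\end{equation}
where the gradient of the remainder is $O(r^4)$. The cubic and quartic forms are
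\begin{align*}
F_3(y)&=\sum_{j_a=3}\phi_a(1)T_a(y)-\frac{r^2}2\sum_{j_a=1}\phi_a'(1)T_a(y),\\
F_4(y)&=\frac{m_N''(1)-z}8\,r^4-\frac{\xi_3}4\,r^2\,y\cdot Wy+\widetilde F_4(y).
\end{align*}
Both $F_3$ and $\widetilde F_4$ are centred Gaussian forms independent of $W$. Let
\[
\zeta=\sum_{j_a=1}\phi_a'(1)^2=1+\xi_3-\frac1{\xi_1},\qquad
\sigma^2=\frac{\xi_3}2+\frac\zeta4,\qquad
Q=\frac{m''(1)-2}8-\frac{\xi_3}2,
\]
where $m''(1)$ is evaluated at $z=2$. At a fixed unit vector $\hat y$, the vector $\nabla F_3(\hat y)$ has covariance $N^{-1}(\sigma^2+O(1)\hat y\hat y^T)$. The identity behind Theorem~\ref{th:threshold} is
\begin{equation}\label{eq:key}
8Q+4\sigma^2=m''(1)-\frac2{\xi_1}-\zeta=-\Lambda .
\end{equation}
The first equality follows from the definitions. For the second, eliminate $\alpha$ from~\eqref{eq:mean} at $z=2$ and use~\eqref{eq:eth}. This gives
\[
m''(1)=\frac2{\xi_1}+\beta\zeta,\qquad e_{\rm th}-e_*=(1-\beta)\,\frac{\xi_0(1+\xi_1)-\xi_1^2}{\xi_1},
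\]
so that $\Lambda=(1-\beta)\zeta$. In a pure model $\zeta=0$, and the identity holds with $\Lambda=0$.

Informally, $Q$ is the bare quartic coefficient along an edge mode. The other modes relax under the cubic force and add $\frac12\sigma^2\int\rho(\lambda)(2-\lambda)^{-1}d\lambda=\frac12\sigma^2$ to it. This suggests the effective profile $f\approx\kappa r^2/2-\Lambda r^4/8$. We now justify this profile in the absence of a spectral gap.

\subsection{A uniform estimate on the landscape}

For $y\ne0$ write $\hat y=y/r$ and $\delta=r^2/2$. Decompose $\nabla f(y)/r$ into $X\hat y$ and an orthogonal vector of length $G$. Define
\[
B=\frac f\delta+\frac{\Lambda\delta}2,\qquad R=B-\Lambda\delta-X,\qquad \omega=\sqrt{\delta(\kappa+\delta)} .
\]
On the effective profile one would have $B=\kappa$ and $R=0$. Along the flow~\eqref{eq:chart} there are the exact identities
\begin{equation}\label{eq:exact}
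\dot\delta=2\delta(1-2\delta)X,\qquad \dot f=2\delta G^2+2\delta(1-2\delta)X^2,\qquad \dot B=2G^2-2(1-2\delta)XR .
\end{equation}

\begin{lemma}\label{lem:land}
For every $\eta>0$ there are $M_\eta<\infty$ and $w_0>0$ such that the following holds for each fixed $\kappa\in(0,w_0]$. With high probability, every $y$ with $0<\delta\le w_0$ and $f(y)\ge0$ satisfies
\begin{equation}\label{eq:land}
|X|\le M(\kappa+\delta),\qquad B\le\kappa_N+\eta\omega,\qquad |R|\le\eta\omega+M_\eta\sqrt\delta\,G .
\end{equation}
\end{lemma}

\begin{proof}
We condition on $W$. Let $F$ be $F_3$ or $\widetilde F_4$. On the ball of radius $2$ we have $\E(F(y)-F(y'))^2\le M|y-y'|^2/N$. For a symmetric matrix $A$ determined by $W$, with $\|A\|\le2$, the Sudakov--Fernique inequality and Gaussian concentration give
\begin{equation}\label{eq:SF}
\sup_{|y|\le1}|F(Ay)|\le M\,(N^{-1}\tr A^2)^{1/2}+o(1).
\end{equation}

\emph{Step 1: points with $f\ge0$ lie along the edge.} Take $A_w=\sqrt{2w}\,(K+w)^{-1/2}$. The image of the unit ball under $A_w$ contains every unit vector with $\hat y\cdot K\hat y\le w$. Also $\lim N^{-1}\tr A_w^2\le2w$, because $\int\rho(\lambda)(2-\lambda)^{-1}d\lambda=1$. We only use the finitely many values $w=2^j\kappa\le10$, $j\ge0$. It follows that, for all unit vectors,
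\begin{equation}\label{eq:apriori}
|F_3(\hat y)|+|\widetilde F_4(\hat y)|\le M\sqrt{\kappa+\hat y\cdot K\hat y}.
\end{equation}
By~\eqref{eq:expand},
\begin{align*}
f/\delta&=\kappa_N-\hat y\cdot K\hat y+2rF_3(\hat y)+2r^2F_4(\hat y)+O(r^3),\\
X&=\kappa_N-\hat y\cdot K\hat y+3rF_3(\hat y)+4r^2F_4(\hat y)+O(r^3).
\end{align*}
If $f\ge0$, the first line and~\eqref{eq:apriori} imply $\hat y\cdot K\hat y\le w$ for one of our values of $w$ with $\kappa+\delta\le w\le M(\kappa+\delta)$. The second line then gives the bound on $X$. Moreover $F_4(\hat y)=Q+O(\sqrt w)$, so~\eqref{eq:key} yields
\begin{align}
B&=\kappa_N-\hat y\cdot K\hat y+2rF_3(\hat y)-\sigma^2r^2+O(r^2\sqrt w),\label{eq:B}\\
R&=-r\big(F_3(\hat y)-\sigma^2r\big)+O(r^2\sqrt w).\label{eq:R}
\end{align}
Note that $r\sqrt w$ is comparable to $\omega$.

\emph{Step 2: linearisation of the cubic term.} Fix a small $s>0$ and split
\[
\hat y=y'+y'',\qquad y'=s(K+s)^{-1}\hat y,\qquad y''=(K+s)^{-1}K\hat y .
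\]
Then $y''\cdot(K+s)y''\le\hat y\cdot K\hat y\le w$, and so $|y''|^2\le w/s$. Apply~\eqref{eq:SF} to $A=s(K+s)^{-1}A_w$. Since
\[
\lim N^{-1}\tr A^2\le Mw\int_0^\infty\frac{s^2}{(k+s)^2}\frac{dk}{\sqrt k}\le Mw\sqrt s,
\]
we get $|F_3(y')|\le Ms^{1/4}\sqrt w$. Taylor's formula at $\hat y$ now gives
\begin{equation}\label{eq:lin}
|F_3(\hat y)-\nabla F_3(\hat y)\cdot y''|\le Ms^{1/4}\sqrt w+Mw/s\le\eta\sqrt w,
\end{equation}
if first $s$ and then $w_0$ are chosen small enough.

\emph{Step 3: the response to the cubic force.} Let $\Gamma(\hat y)=\nabla F_3(\hat y)\cdot(K+s)^{-1}\nabla F_3(\hat y)$. For fixed $\hat y$ its mean tends to $\sigma^2\int\rho(\lambda)(2+s-\lambda)^{-1}d\lambda$, which is within $\eta$ of $\sigma^2$ for small $s$. A deviation $\eta$ from the mean has probability at most $2\ee^{-c(s,\eta)N}$. Also, $\Gamma$ is $(M/s)$-Lipschitz on the unit sphere with high probability.

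Every unit vector with $\hat y\cdot K\hat y\le w$ lies within $2w^{1/4}$ of the unit sphere of the spectral subspace $\{K\le\sqrt w\}$. This subspace has dimension at most $Mw^{3/4}N$, so its sphere has a $w^{1/4}$-net of size at most $\exp[MNw^{3/4}\ln(1/w)]$. For small $w_0$, a union bound gives
\begin{equation}\label{eq:Gamma}
|\Gamma(\hat y)-\sigma^2|\le3\eta\qquad\text{whenever }\hat y\cdot K\hat y\le w .
\end{equation}

\emph{Step 4: conclusion.} Completing the square,
\[
2r\,\nabla F_3(\hat y)\cdot y''\le r^2\Gamma(\hat y)+y''\cdot(K+s)y''\le r^2\Gamma(\hat y)+\hat y\cdot K\hat y .
\]
Inserting this,~\eqref{eq:lin} and~\eqref{eq:Gamma} into~\eqref{eq:B} gives $B\le\kappa_N+M\eta\omega$.

Next,~\eqref{eq:expand} shows that $\nabla f/r=(\kappa_N-K)\hat y+r\nabla F_3(\hat y)+O(r^2)$. The left-hand side has norm at most $G+|X|$. Hence $|K\hat y-r\nabla F_3(\hat y)|\le G+Mw$, and
\[
|\nabla F_3(\hat y)\cdot y''-r\Gamma(\hat y)|\le\frac Ms\,(G+w).
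\]
With~\eqref{eq:R}, \eqref{eq:lin} and~\eqref{eq:Gamma} this gives $|R|\le M\eta\omega+(M/s)\sqrt\delta\,G$ for small $w_0$. As $M$ does not depend on $\eta$, we may rescale $\eta$.
\end{proof}

The last inequality in~\eqref{eq:land} says that the radial force can deviate from its effective value only where the transverse gradient $G$ is large. By~\eqref{eq:exact}, a large $G$ increases $B$, which is bounded above. The next subsection makes this argument quantitative.

\subsection{Proof of Theorem~\ref{th:threshold}}

We work first with the limit trajectory of Theorem~\ref{th:shape}. Set $\delta=(1-q^2)/2$ and $f=e_*-e>0$, and define $X$ and $G$ through~\eqref{eq:exact}. The holomorphic convergence in Sec.~\ref{sec:shape} includes time derivatives, and $\delta>0$ because $f\le M\delta$. Hence~\eqref{eq:exact} and~\eqref{eq:land} hold for the limit, with $\kappa$ in place of $\kappa_N$, until $\delta$ first reaches $w_0$. By~\eqref{eq:early}, $\delta\sim\frac12\ee^{2\kappa t}$ and $B\to\kappa$ as $t\to-\infty$.

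Fix $b\in(0,1)$, then $\eta\le b/20$, and then $w_0\le1/4$ small in terms of $b$ and $\eta$. Let $\kappa\le w_0$, and let $t_b$ be the first time at which
\[
\delta=w_0\qquad\text{or}\qquad\kappa-\Lambda\delta=b(\kappa+\delta).
\]
We claim that, for $t'\le t\le t_b$,
\begin{equation}\label{eq:control}
|B-\kappa|\le6\eta\omega,\qquad\int_{-\infty}^tG^2\le14\eta\,\omega(t),\qquad\delta(t')\le3\,\delta(t)\,\ee^{-b\kappa(t-t')/8}.
\end{equation}

Consider the initial interval of times, before $t_b$, on which $B\ge\kappa-\frac b2(\kappa+\delta)$. Since $X=B-\Lambda\delta-R$ and $\omega\le\kappa+\delta$, on this interval
\begin{equation}\label{eq:Xlow}
X\ge\tfrac b4(\kappa+\delta)-M_\eta\sqrt\delta\,G .
\end{equation}
By~\eqref{eq:exact} and~\eqref{eq:land},
\[
\dot B\ge G^2-2\eta\omega|X|-M_\eta^2\delta X^2\ge G^2-3\eta\omega|X|,
\]
where we used $\delta|X|\le M\omega^2$ and the smallness of $w_0$. If $X<0$, then~\eqref{eq:Xlow} shows that both $|X|$ and $\eta\omega$ are at most $M_\eta\sqrt\delta\,G$. In all cases, therefore, $\eta\omega|X|\le\eta\omega X+2M_\eta^2\delta G^2$. It follows that
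\[
\dot B\ge\tfrac12G^2-3\eta\omega X .
\]
The last term is a total derivative:
\[
\int_{-\infty}^t\omega X\,dt=\int_0^{\delta(t)}\frac{\sqrt{x(\kappa+x)}}{2x(1-2x)}\,dx\le2\omega(t).
\]
Thus $B\ge\kappa+\frac12\int G^2-6\eta\omega$. Together with $B\le\kappa+\eta\omega$, this proves the first two bounds in~\eqref{eq:control} on the initial interval. The first is strictly stronger than the inequality that defines the interval, which therefore extends to $t_b$.

Finally,~\eqref{eq:Xlow} implies $X\ge\frac b8(\kappa+\delta)-2M_\eta^2G^2/b$, so $\frac{d}{dt}\ln\delta\ge b\kappa/8-4M_\eta^2G^2/b$. The integral of the last term is at most $1$ if $w_0$ is small. This gives the third bound, and shows that $t_b<\infty$.

\medskip
\emph{Part (b).} Here $\Lambda<0$. Choose $b=\frac12\min(1,|\Lambda|)$. Then $\kappa-\Lambda\delta>b(\kappa+\delta)$ always, so $\delta(t_b)=w_0$. At that time
\[
f=\delta\,(B-\Lambda\delta/2)\ge|\Lambda|w_0^2/4,
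\]
and $w_0$ does not depend on $\kappa$. By Theorem~\ref{th:shape}, with high probability the finite system has released at least half this amount at time $\tau_N+t_b$. Its energy only decreases afterwards. On the whole sphere $h(x)-h(x_*)\le M(1-x\cdot x_*)$, so the bound on the overlap follows.

\medskip
\emph{Part (a).} Here $\Lambda>0$. Take $b$ small. For small $\kappa$ we have $\delta(t_b)=\kappa(1-b)/(\Lambda+b)$, and~\eqref{eq:control} gives $f(t_b)\ge\kappa^2/(2\Lambda)-Mb\kappa^2$. By Theorem~\ref{th:shape} and monotonicity, with high probability the finite system satisfies
\[
f\ge\frac{\kappa^2}{2\Lambda}-2Mb\kappa^2\qquad\text{for all }t\ge\tau_N+t_b .
\]
Lemma~\ref{lem:land} concerns the landscape, so it applies at all these times. As long as $\delta\le2\kappa/\Lambda$, its bound on $B$ gives
\[
f\le\frac{\kappa^2}{2\Lambda}-\frac\Lambda2\Big(\delta-\frac\kappa\Lambda\Big)^2+Mb\kappa^2 .
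\]
The two inequalities force $|\delta-\kappa/\Lambda|\le M\sqrt b\,\kappa$. By continuity $\delta$ never reaches $2\kappa/\Lambda$. Since $1-q_N=\delta+O(\delta^2)$ and $b$ is arbitrarily small, (a) follows.

\medskip
\emph{Part (c).} We have $1-\Lambda D(s)>0$. Choose $D_1>D(s)$ with $1-\Lambda D_1>0$, and $b$ such that $1-\Lambda x>b(1+x)$ on $[0,D_1]$. For small $\kappa$, $\delta$ reaches $D_1\kappa$ before $t_b$. Until then, $X-(\kappa-\Lambda\delta)=B-\kappa-R$ is controlled by~\eqref{eq:land} and~\eqref{eq:control}, and
\[
\frac d{dt}\ln\frac\delta{\kappa-\Lambda\delta}=\frac{2\kappa(1-2\delta)X}{\kappa-\Lambda\delta}
=2\kappa+O\big(\kappa\delta+\eta\sqrt{\kappa\delta}+M_\eta\sqrt\delta\,G\big).
\]
The implied constants depend on $b$ and $D_1$ but not on $\eta$ or $\kappa$. By~\eqref{eq:control}, $\int\delta\,dt$ and $\int\sqrt{\kappa\delta}\,dt$ are $O(1)$, and $\int G^2dt=O(\kappa)$. Integrating from $-\infty$ and using the Cauchy--Schwarz inequality, we obtain
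\[
\ln\frac{2\kappa\delta}{\kappa-\Lambda\delta}=2\kappa t+O\big(\kappa+\eta+M_\eta\sqrt\kappa\big).
\]
For small $\eta$ and $\kappa$, this shows that the time $t=(2s+\ln2\kappa)/(2\kappa)$ comes before $\delta$ reaches $D_1\kappa$. Letting $\kappa\to0$ and then $\eta\to0$ gives $\delta/(\kappa-\Lambda\delta)\to\ee^{2s}$ at that time. This is (c). \qed

\section{Discussion}\label{sec:disc}

The escape from a saddle of extensive index splits into two problems. Its timing is governed, in every mixture, by the partition function of the $p=2$ model. This joins the two time scales studied in~\cite{BPCS}: a perturbation $N^{-\nu}$ is amplified in a time of order $\ln N$, but with independent amplitudes the delay becomes random only when it reaches order $N^{2/3}$. The course of the escape depends on the mixture and is deterministic.

For weakly unstable saddles the escape undergoes a transition at $e_{\rm th}$. The threshold is defined by counting stationary points, and eq.~\eqref{eq:key} shows that it is also where the effective quartic term at the spectral edge changes sign. Below it, a saddle with order $N$ unstable directions keeps the system close to itself forever.

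Several questions remain open. We have not determined where an avalanche ends, nor the final state in the borderline case $\Lambda=0$, which includes the pure models. Our ensemble pools the saddles of all samples, and passing to a uniformly chosen saddle of one typical sample requires concentration of their number. Finally, the states visited after a quench need not be typical of this ensemble, so Theorem~\ref{th:threshold} does not predict the final energy of a quench.

\appendix

\section{The spectrum under the Kac--Rice weight}

We prove Lemma~\ref{lem:rmt}. In this appendix $\E$ refers to the unweighted GOE, and $\mathcal D_l=\det(z-W_l)$ for a GOE matrix of size $l$ with variances $(1+\delta_{ij})/N$. The weight is $|\mathcal D|/\E|\mathcal D|$, where $\mathcal D=\mathcal D_{N-1}$.

\paragraph{Size of the weight.} The joint eigenvalue density gives the identity~\cite{Fy04}
\[
\E|\mathcal D_l|=2\sqrt2\,(2/N)^{(l+1)/2}\,\Gamma\big(\tfrac{l+3}2\big)\,\ee^{Nz^2/4}\rho_{l+1}(z),
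\]
where $\Gamma$ is Euler's function and $\rho_{l+1}$ is the normalised mean eigenvalue density. For $l/N\to1$ this density converges to $\rho$ locally uniformly in $(-2,2)$~\cite{Me}. By Stirling's formula,
\begin{equation}\label{eq:first}
\E|\mathcal D_l|\asymp\sqrt N\,\ee^{N(z^2-2)/4}\qquad\text{for }0\le N-l\le\sqrt N .
\end{equation}
The second moments have the generating function~\cite{Ko08}
\[
\sum_{l\ge0}\frac{(Nx)^l}{l!}\,\E\mathcal D_l^2=\frac{\exp[Nz^2x/(1+x)]}{(1-x)^{5/2}(1+x)^{1/2}},\qquad|x|<1 .
\]
Taking $x=1-1/N$ gives $\E\mathcal D^2\le MN^2(\E|\mathcal D|)^2$. By the Cauchy--Schwarz inequality, events of GOE probability $O(N^{-10})$ have vanishing weighted probability.

Eigenvalue rigidity~\cite{EYY12} implies that, outside such an event, every eigenvalue is within $N^{-0.66}$ of the corresponding quantile of $\rho$. This proves (a). It also proves (b) for $t\le N^{0.65}$, since $\int\rho(\lambda)\ee^{2t(\lambda-2)}d\lambda\sim(32\pi t^3)^{-1/2}$. For $t\ge N^{0.65}$, rigidity shows that the eigenvalues with index $\mu>N^{1/20}$ contribute $o(1)$ to $\sum_\mu\ee^{2t(\lambda_\mu-2)}$.

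\paragraph{The unweighted edge.} Sinai and Soshnikov~\cite{SS98} proved that, for $1\ll s\ll N^{2/3}$,
\[
\E\tr(W/2)^{2s}\sim N/\sqrt{\pi s^3},\qquad\E\tr(W/2)^{2s+1}=0,
\]
and that both traces have bounded variance. Take $s=\lfloor2t\rfloor$ with $t\ge N^{0.65}$. By rigidity, $\sum_\mu\ee^{2t(\lambda_\mu-2)}$ equals half the sum of these two traces, up to an error $o(1+\tr(W/2)^{2s})$. This gives (b) for the GOE.

The convergence in (c) is the classical edge limit~\cite{TW96,So99}. The sum in (c) is at most a tight factor times the sum in (b), for any choice of $t=o(N^{2/3})$. The latter can be made to diverge arbitrarily slowly, so the former is tight.

It remains to show that the weight does not affect the top $N^{1/20}$ eigenvalues.

\paragraph{Localisation.} We use the tridiagonal model~\cite{DE02}. Its entries are independent, with $d_j\sim\mathcal N(0,2/N)$ on the diagonal and $b_j\sim\chi_{N-1-j}/\sqrt N$ next to it. Let $k=2\lfloor N^{2/5}\rfloor$. The block $W^-$ formed by the rows and columns after $k/2$ is again a tridiagonal GOE matrix. By rigidity, outside an event of probability $O(N^{-10})$, its spectrum lies in $[-3,2-cN^{-3/5}]$, while $\lambda_\mu\ge2-o(N^{-3/5})$ for $\mu\le N^{1/20}$.

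On these rows, the $\mu$th eigenvector is a bounded multiple of the first column of $(\lambda_\mu-W^-)^{-1}$. The entries of the inverse of a positive tridiagonal matrix with condition number $\varkappa$ are at most $M\ee^{-c|i-j|/\sqrt\varkappa}$ times the norm of that inverse~\cite{DMS84}. Here $\varkappa\le MN^{3/5}$, so the eigenvector has mass at most $\exp(-cN^{1/10})$ beyond row $k$. By the min--max principle, the top $N^{1/20}$ eigenvalues agree within $N^{-10}$ with those of the upper $k\times k$ block. This holds with high probability under both laws.

\paragraph{The law of the upper block.} Let $\pi_j$ be the upper $j\times j$ minor of $z-W$. Then $\mathcal D=\Pi\cdot\mathbf D$, where $\Pi=(\pi_k,-b_k^2\pi_{k-1})$. The vector $\mathbf D$ consists of the lower minors of sizes $N-1-k$ and $N-2-k$. It is independent of the upper block and of $b_k$, and $\E|\mathbf D|\le M\,\E|\mathcal D|$ by~\eqref{eq:first}.

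The recursion $\pi_j=(z-d_j)\pi_{j-1}-b_{j-1}^2\pi_{j-2}$ has independent transfer matrices. Their variances are $O(1/N)$ and their means are
\[
\begin{pmatrix}z&-1\\1&0\end{pmatrix}+O(k/N).
\]
Since $|z|<2$, the displayed matrix is an isometry of a fixed Euclidean norm. In that norm, the second moment of $(\pi_k,\pi_{k-1})$ and the square of its mean both equal their initial value times $1+O(k^2/N)$. Hence $\E|\Pi-\E\Pi|\to0$.

Given the upper block and $b_k$, the conditional mean of $|\mathcal D|$ differs from the constant $\E|(\E\Pi)\cdot\mathbf D|$ by at most $M|\Pi-\E\Pi|\,\E|\mathcal D|$. The density of the weighted law of the upper block, relative to its GOE law, therefore tends to $1$ in $L^1$. Together with localisation, this transfers the rest of (b), and (c), to the weighted law. \qed

\end{document}
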